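# Tree-ES: The Exact Cost of Choosing Without Training in Hybrid Search Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many blackbox evaluations are needed to choose, among $K$ architectures with $d$ continuous weights, one that is nearly best after training. Training every candidate costs $\Theta(Kd)$. For smooth objectives, concave or not, we show that the optimal cost is $\Theta(Kd^{1-1/k})$ at all accuracies except a sequence of thresholds. Here $k$ is the least integer, when one exists, such that contractions of the initial derivatives along trees with at most $k$ edges determine the trained reward to the required accuracy. The upper bound comes from Tree-ES, a recursive form of the Evolution Strategies estimator, and the lower bound holds for all adaptive randomized algorithms. We deduce a dichotomy: training every candidate can be beaten at every accuracy **if and only if the smoothness class is quasi-analytic**. For analytic objectives, $k=\Theta(\log(1/\epsilon))$.

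## 1 Introduction and Related Work

We study a blackbox reward $f(m,\theta)$, where $m$ ranges over a set $\mathcal M$ of $K$ architectures and $\theta\in\mathbb R^d$ is a large vector of weights. An architecture is worth the reward it reaches after training, and training from function values takes order $d$ evaluations. Song et al. (2021) argued that paying this for every proposal is wasteful. Their ES-ENAS algorithm instead feeds one stream of evaluations to both a combinatorial controller and an Evolution Strategies (ES) update. Their theory compares one ES step with one mutation step on a concave function, and leaves hybrid spaces and non-concave objectives open.

Recent work has returned to nested search, with an inner training loop for each proposal (Ong et al., 2026). Kötzing and Sander (2026) prove that one joint method can be trapped for exponential time, and that one nested method pays the product of the discrete and continuous costs. Lower bounds for all algorithms are known for finding optimal weights (Dorn et al., 2026; Kerger, 2026), but choosing an architecture does not require finding its weights.

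On the other hand, *zero-cost proxies* rank untrained networks by quantities such as the gradient norm (Abdelfattah et al., 2021). The closest theory concerns linear structure. Kong and Valiant (2018) estimate the optimal loss of well-conditioned linear regression from $d^{1-\Theta(1/\log(1/\epsilon))}$ i.i.d. examples, with a matching lower bound for passive data. Bravyi et al. (2021) estimate a chain of matrix products containing $k$ oracle calls with $O(d^{1-1/k})$ queries, by sketching each intermediate vector. Our estimator extends their idea from chains to trees. Benning and Döring (2026) show that training curves are predictable on Gaussian random functions of known law, whereas our objectives are worst-case.

This leaves the question behind ES-ENAS: **how much of the cost of training must be paid for each candidate?** We answer it for general smooth objectives. The main technical step is a lower bound showing that no blackbox predictor, however adaptive, improves in the worst case on tree-shaped proxies.

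## 2 Tree-ES Method

**Preliminaries.** Training starts at $\theta=0$, and we write $f(\theta)$ when the architecture is fixed. Vectors carry the Euclidean norm and multilinear forms the operator norm. A *smoothness profile* is a sequence $\Lambda_j=j!\,\mu_j$, $j\ge0$, with $\mu$ positive and log-convex. Set

$$\|f\|_\Lambda=\sup_{j\ge 0,\ \theta}\frac{\|D^jf(\theta)\|}{\Lambda_j},\qquad \mathcal F_d=\{f\in C^\infty(\mathbb R^d):\|f\|_\Lambda\le1\},\qquad \mathcal F=\bigcup_d\mathcal F_d .$$

The profile is *analytic* if $\mu$ is geometric, and *quasi-analytic* if $\sum_j\Lambda_j/\Lambda_{j+1}=\infty$.

A *trained value* is a bounded map $V:\mathcal F\to\mathbb R$ with three properties, whose constants do not depend on the dimension.

- **(V1) Invariance.** $V(f\circ U^\top)=V(f)$ whenever $U$ has orthonormal columns.
- **(V2) Stability.** There is $r_0$ such that, for every $\delta>0$ and some $\delta'>0$, the bound $\sup_{\|\theta\|\le r_0}|f-f'|\le\delta'$ implies $|V(f)-V(f')|\le\delta$.
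- **(V3) Few directions.** For every $\delta>0$ there is $L$ such that each $f$ has a nonzero subspace $E$, with $\dim E\le L$, satisfying $|V(f|_{E'})-V(f)|\le\delta$ for all subspaces $E'\supseteq E$.

Our two main examples are the following.

- **(GA) Gradient ascent.** $V(f)=f(\theta_T)$, where $\theta_i=\sum_{l<i}\eta_{il}\nabla f(\theta_l)$ for $0\le i\le T$. The coefficients are fixed, with $\sum_l\eta_{Tl}\ne0$. This covers step size schedules, momentum and weight decay, and assumes no concavity.
- **(OPT) Training to optimality.** $V(f)=\max_\theta\{f(\theta)-\frac\lambda2\|\theta\|^2\}$ with $\lambda>\Lambda_2$. The penalized objective is strongly concave and smooth, as in the theorem of Song et al.

Both clearly satisfy (V1). For (V2), the iterates or the maximizer lie in a fixed ball, and bounded Hessians turn closeness of values into closeness of gradients. For (V3), let $E$ contain the gradients used or the maximizer.

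Given $f(m,\cdot)\in\mathcal F_d$ for all $m\in\mathcal M$, an algorithm must return, with probability at least $2/3$, an architecture whose trained value is within $\epsilon$ of the best. It may be randomized and adaptive, and may evaluate $f$ exactly at any point. Let $Q_\epsilon(K,d)$ be the least worst-case number of evaluations. Constants may depend on $\Lambda,V,\epsilon,k$, but never on $K$ or $d$.

### 2.1 Algorithm

Write a rooted tree as $\rho=[\rho_1,\dots,\rho_r]$, listing the subtrees below its root, and let $|\rho|$ count its vertices. Define a vector $u_\rho$ and a *tree score* $t_\rho$ by

$$u_\rho=D^{r+1}f(0)[u_{\rho_1},\dots,u_{\rho_r},\,\cdot\,],\qquad t_\rho=D^rf(0)[u_{\rho_1},\dots,u_{\rho_r}].$$

The $u_\rho$ are the elementary differentials of Butcher (1963). With $v=\nabla f(0)$ and $H=\nabla^2f(0)$, the first scores are:

| Edges | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
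| Scores | $f(0)$ | $v^\top v$ | $v^\top Hv$ | $v^\top H^2v,\ \ D^3f(0)[v,v,v]$ |

By definition, $\langle u_\rho,u_{\rho'}\rangle$ is a score with $|\rho|+|\rho'|-1$ edges. Let $\mathbf t_k(f)$ list all scores with at most $k$ edges.

> **Algorithm 1: Tree-ES prediction for one architecture**
>
> **Data:** order $k$, number of perturbations $n$, precision $\sigma$, predictor $\Psi$.
> 1. For each rooted tree with at most $k$ edges, compute (1) at every non-root vertex, from the leaves upward.
> 2. At the root, set $\hat t_\rho=D^rf(0)[\hat u_{\rho_1},\dots,\hat u_{\rho_r}]$.
> 3. Send $\Psi(\hat{\mathbf t}_k)$ to the controller.

#### 2.1.1 Estimating the Scores

With fresh $\mathbf g_i\sim\mathcal N(0,I)$ at each vertex, set

$$\hat u_\rho=\frac1n\sum_{i=1}^nD^{r+1}f(0)[\hat u_{\rho_1},\dots,\hat u_{\rho_r},\mathbf g_i]\;\mathbf g_i. \tag{1}$$

Every scalar $D^rf(0)[v_1,\dots,v_r]$ is replaced by the finite difference

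$$(2\sigma)^{-r}\sum_{e\in\{\pm1\}^r}e_1\cdots e_r\,f\Big(\sigma\sum_ie_iv_i\Big). \tag{2}$$

At a leaf, this is the usual antithetic ES gradient. One prediction takes $O(n)$ evaluations in at most $k+1$ parallel rounds.

#### 2.1.2 Informing the Controller

The uncertainty that remains once the scores are known is

$$\epsilon_k=\sup\{|V(f)-V(f')|:\ f,f'\in\mathcal F,\ \mathbf t_k(f)=\mathbf t_k(f')\}.$$

The sequence $\epsilon_0\ge\epsilon_1\ge\cdots$ depends on neither $K$ nor $d$. Lemma 2 constructs a Lipschitz predictor $\Psi$, the same in every dimension, whose error bound is arbitrarily close to $\epsilon_k/2$. For unstructured $\mathcal M$, we use median elimination (Even-Dar et al., 2006) as the controller.

## 3 The Price of Continuous Dimensionality

Could a cleverer method do better, by probing far from the initialization or by partly training its candidates? Our main theorem shows that it cannot. Full proofs are in Appendix A.

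**Theorem 1.** *Fix a smoothness profile, a trained value, an integer $k\ge1$ and $\epsilon>0$. For all $K\ge2$ and all sufficiently large $d$:*

1. *If $\epsilon>\epsilon_k$, then $Q_\epsilon(K,d)=O(Kd^{1-1/k})$, and Tree-ES attains this bound.*
2. *If $\epsilon<\epsilon_{k-1}$, then $Q_\epsilon(K,d)=\Omega(Kd^{1-1/k})$.*

*In particular, $Q_\epsilon(K,d)=\Theta(Kd^{1-1/k})$ whenever $\epsilon_k<\epsilon<\epsilon_{k-1}$.*

Thus the cost per candidate moves through the scales $1,d^{1/2},d^{2/3},\dots$, with no logarithmic factors. A method that spends $o(d^{1-1/k})$ evaluations per candidate has no better worst-case guarantee than the scores with at most $k-1$ edges. For example, below $\sqrt d$ evaluations per candidate, the initial reward and gradient norm are already optimal proxies.

The intuition is that $s$ evaluations explore an $s$-dimensional subspace. This subspace captures a fraction $p=s/d$ of the squared length of each hidden direction. Against a random background too weak to affect training, a tree with $k$ edges has squared signal-to-noise ratio $dp^k$. It therefore becomes visible at $s=d^{1-1/k}$.

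The next theorem decides when some finite $k$ suffices.

**Theorem 2.** *Let $V$ be (GA) or (OPT).*

1. *If the profile is quasi-analytic, then $\epsilon_k\to0$. Hence for every $\epsilon>0$ there is $c>0$ with $Q_\epsilon(K,d)=O(Kd^{1-c})$.*
2. *If it is analytic, then $c^{k+1}\le\epsilon_k\le C\varrho^k$, with $c,\varrho\in(0,1)$ and $C$ independent of $k$. Hence the exponent of $d$ is $1-\Theta(1/\log(1/\epsilon))$.*
3. *If it is not quasi-analytic, then $Q_\epsilon(K,d)=\Theta(Kd)$ for every sufficiently small fixed $\epsilon$.*

## 4 Consequences for Architecture Search

### 4.1 Joint Optimization

The hybrid problem of Song et al. asks for the weights as well as the architecture.

**Corollary 3.** *For (OPT), let $\epsilon$ be sufficiently small, with $\epsilon_k<\epsilon<\epsilon_{k-1}$. Finding an $\epsilon$-maximizer $(m,\theta)$ of $f(m,\theta)-\frac\lambda2\|\theta\|^2$ takes $\Theta(Kd^{1-1/k}+d)$ evaluations.*

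So order $d^{1/k}$ architectures, and no more, can be searched for the price of training one.

Tree-ES can also serve other controllers on large structured spaces. Suppose a controller makes $M\ge2$ proposals and tolerates errors of size $\epsilon/2>\epsilon_k/2$. Taking medians of repeated predictions runs it with $O(Md^{1-1/k}\log M)$ evaluations.

### 4.2 Tanh Networks

In the analytic case, the upper bound needs only local smoothness.

**Corollary 4.** *Consider bias-free tanh networks of fixed depth, with any widths and edge masks. Let the initial masked weight matrices have bounded operator norm, and let the inputs and targets have bounded norm. The mean squared loss after a fixed number of gradient descent steps can be predicted within $\epsilon$, with probability $2/3$, from $O(d^{1-1/k})$ loss evaluations, where $k=O(\log(1/\epsilon))$.*

This is polynomially cheaper than computing one full gradient by finite differences.

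## 5 Conclusions, Limitations, and Broader Impact Statement

**Conclusion:** Tree scores determine the exact order of the cost of blackbox architecture selection. At high accuracy, nested search is optimal precisely for the smoothness classes that are not quasi-analytic.

**Limitations:** The accuracy and the training rule are fixed as $d$ grows, and the constants may be large. We do not settle the boundary cases $\epsilon=\epsilon_k$. Evaluations are noiseless, and (V1) excludes coordinatewise optimizers such as Adam. The lower bound allows the objectives of different architectures to be unrelated, so weight sharing may do better on a structured supernet. We report no experiments.

**Broader Impact:** The results give a benchmark for blackbox performance predictors. Any method with a better guarantee than Theorem 1 must use an assumption beyond smoothness of each architecture's objective.

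# Appendix

## A Theory

Let $\omega=\mu_1/\mu_0$. Log-convexity gives $\mu_j\ge\omega^i\mu_{j-i}$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal (Banach, 1938), so derivatives may be bounded along lines. For an entire function $H$ that is real on $\mathbb R^d$, Cauchy's estimate therefore gives

$$\|H\|_\Lambda\le\mu_0^{-1}\sup\{|H(\theta)|:\theta\in\mathbb C^d,\ \|\operatorname{Im}\theta\|\le1/\omega\}. \tag{3}$$

### A.1 Tree-ES Guarantees

**Lemma 1.** *For $n\le d$ and exact directional derivatives, $\mathbb E\|\hat{\mathbf t}_k-\mathbf t_k(f)\|^2\le Cd^{k-1}/n^k$. With probability $1-o(1)$, using (2) changes $\hat{\mathbf t}_k$ by at most $\sigma d^{O(1)}$.*

*Proof.* Let $q=d/n\ge1$. We show by induction on the tree that

$$\mathbb E\hat u_\rho=u_\rho,\qquad \operatorname{Cov}\hat u_\rho\preceq Cq^{|\rho|}d^{-1}I .$$

Since $\|u_\rho\|\le C$, these imply $\mathbb E\|\hat u_\rho\|^2\le Cq^{|\rho|}$. The estimates at the children are independent. For any $r$-linear form $A$, the Efron–Stein inequality thus gives

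$$\operatorname{Var}A[\hat u_{\rho_1},\dots,\hat u_{\rho_r}]\le\|A\|^2\sum_i\|\operatorname{Cov}\hat u_{\rho_i}\|\prod_{l\ne i}\mathbb E\|\hat u_{\rho_l}\|^2\le C\|A\|^2\frac{q^{|\rho|-1}}d. \tag{4}$$

Hence $v=D^{r+1}f(0)[\hat u_{\rho_1},\dots,\hat u_{\rho_r},\cdot]$ has mean $u_\rho$, covariance at most $Cq^{|\rho|-1}I/d$, and $\mathbb E\|v\|^2\le Cq^{|\rho|-1}$. Given $v$, the estimate (1) has mean $v$ and covariance $(\|v\|^2I+vv^\top)/n$. The law of total covariance completes the induction. Applying (4) at the root proves the first claim.

The quotient (2) is the average of $D^rf(\sigma\sum x_iv_i)[v_1,\dots,v_r]$ over $x\in[-1,1]^r$. Its error is at most $\sigma\Lambda_{r+1}(\sum\|v_i\|)\prod\|v_i\|$. With probability $1-o(1)$, all $\|\mathbf g_i\|\le2\sqrt d$. All computed vectors then have norm $d^{O(1)}$, and the second claim follows by induction. ∎

**Lemma 2.** *For each $\delta>0$ there is a bounded Lipschitz $\Psi$ with $|\Psi(\mathbf t_k(f))-V(f)|\le(\epsilon_k+3\delta)/2$ on $\mathcal F$.*

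*Proof.* We first claim that for some $C$,

$$|V(f)-V(f')|\le\epsilon_k+3\delta+C\|\mathbf t_k(f)-\mathbf t_k(f')\|\qquad\text{for all }f,f'\in\mathcal F. \tag{5}$$

Otherwise, since $V$ is bounded, there is a sequence of pairs whose score differences tend to zero and whose value gaps exceed $\epsilon_k+3\delta$. Restrict each function to the span of its subspace from (V3) and its vectors $u_\rho$ with $|\rho|\le k$. This preserves $\mathbf t_k$ and changes $V$ by at most $\delta$.

By (V1), all these restrictions can be placed in one class $\mathcal F_L$. By Arzelà–Ascoli, a subsequence of the pairs converges locally uniformly with all derivatives. The two limits have equal scores, and by (V2) their value gap is at least $\epsilon_k+\delta$. This contradicts the definition of $\epsilon_k$.

By (5), the function

$$\Psi(\mathbf t)=\inf_{f'\in\mathcal F}\{V(f')+C\|\mathbf t-\mathbf t_k(f')\|\}+(\epsilon_k+3\delta)/2,$$

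clipped to $[\inf V,\sup V]$, has the required properties. ∎

### A.2 Lower Bound Guarantees

We start with two standard reductions. Rotation arguments like the first appear, for example, in Braverman et al. (2020). We identify $\mathbb R^s$ with the first $s$ coordinates of $\mathbb R^d$.

**Lemma 3.** *Let $f$ have a rotation-invariant law, and run a deterministic algorithm making $s\le d$ queries. There is a random orthogonal $O$ such that $f\circ O$ has the law of $f$ and all queries lie in $O\mathbb R^s$. Moreover, the transcript is obtained from $(f\circ O)|_{\mathbb R^s}$ by a map depending only on the algorithm.*

*Proof.* Induct on the number $i$ of queries, starting from $O_0=I$. Query $i$ is determined by $(f\circ O_{i-1})|_{\mathbb R^{i-1}}$. Using only this restriction, choose an orthogonal $W$ that fixes $\mathbb R^{i-1}$ pointwise and puts the query in $O_{i-1}W\mathbb R^i$. Conditionally on the restriction, the law of $f\circ O_{i-1}$ is invariant under such $W$. So $O_i=O_{i-1}W$ works. ∎

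**Lemma 4.** *Let $\mathcal D_0,\mathcal D_1$ be laws on $\mathcal F_d$ such that independent $f_z\sim\mathcal D_z$ satisfy $V(f_1)>V(f_0)+\epsilon$ almost surely. Suppose every $s$-query test has acceptance probabilities within $1/12$ under the two laws. Then $Q_\epsilon(K,d)\ge K(s+1)/12$.*

*Proof.* Pick $m^*$ uniformly. Draw its objective from $\mathcal D_z$, and all others independently from $\mathcal D_0$. Take a correct algorithm with budget $Q$, and consider the event that it outputs $m^*$ or evaluates $m^*$ more than $s$ times. An $s$-query test on $f(m^*,\cdot)$ can decide this event.

For $z=1$, the event has probability at least $2/3$. For $z=0$, the run is independent of $m^*$, so the probability is at most $1/K+Q/(K(s+1))$. Since $K\ge2$, the claim follows. ∎

Now fix $k\ge2$ and $F_0,F_1\in\mathcal F_L$ with $\mathbf t_{k-1}(F_0)=\mathbf t_{k-1}(F_1)$. We hide them in high dimension as

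$$f_z(\theta)=\chi(\theta)\Big[P_z(X^\top\theta)+\frac{\zeta}{\sqrt d}\sum_{j=1}^N\langle Z_j,\theta^{\otimes j}\rangle\Big],\qquad\chi(\theta)=e^{-\gamma\theta^\top\theta}. \tag{6}$$

Here $X\in\mathbb R^{d\times L}$ has i.i.d. $\mathcal N(0,1/d)$ entries. The tensors $Z_j\in(\mathbb R^d)^{\otimes j}$ have i.i.d. $\mathcal N(0,1)$ entries, independent of $X$. The law of $f_z$ is rotation-invariant.

**Lemma 5.** *For any $\delta_0>0$ there are $N,\gamma,\zeta>0$ and polynomials $P_0,P_1$ of degree at most $N$, all independent of $d$, with $\mathbf t_{k-1}(P_0)=\mathbf t_{k-1}(P_1)$ and the following property. With probability $1-o(1)$, $f_z\in\mathcal F_d$ and $|V(f_z)-V(F_z)|\le\delta_0$.*

*Proof.* We make the same choices for both $z$ and drop the subscript. Fix a small $\delta>0$ and let $F^\delta(x)=(1-\delta)F((1-\delta)x)$. Each score is multiplied by a factor depending only on its tree, so the two lists of scores remain equal.

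*The envelope.* Cauchy's estimate with radius $\gamma^{-1/2}$ gives $\|D^i\chi\|\le e\,i!\,\gamma^{i/2}$. By Leibniz's rule,

$$\|\chi G\|_\Lambda\le\Big(1+e\sum_{i\ge1}(\sqrt\gamma/\omega)^i\Big)\|G\|_\Lambda .$$

Choose $\gamma\le\delta$ so that this factor is at most $1+\delta$.

*The polynomial.* Let $\tilde F=F^\delta*\varphi$, where $\varphi$ is a Schwartz probability density whose Fourier transform is supported in a ball of radius $B$. Then $\|D^j\tilde F\|\le(1-\delta)^{j+1}\Lambda_j$. Also $\tilde F$ is entire, with $\|D^j\tilde F\|\le\Lambda_0B^j$ by Bernstein's inequality.

Let $\pi$ be the degree-$(k-1)$ Taylor polynomial of $F^\delta-\tilde F$ at zero. Concentrating $\varphi$ by dilation makes $\sup|\tilde F-F^\delta|$ and the coefficients of $\pi$ smaller than any given $\delta_1\le\delta$. For $N\ge k$, let $P$ be the degree-$N$ Taylor polynomial of $\tilde F+\pi$. Then $P$ and $F^\delta$ have the same derivatives at zero through order $k-1$, and so the same $\mathbf t_{k-1}$.

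*Membership.* Let $U$ be the polar factor of $X$. With probability $1-o(1)$, we have $\|X-U\|\le\delta$ and $\|Z_j\|\le C_j\sqrt d$ for $j\le N$ (for the latter, see Tomioka and Suzuki, 2014). On this event,

$$\|\chi\cdot(\tilde F\circ X^\top)\|_\Lambda\le(1+\delta)(1-\delta)=1-\delta^2.$$

The difference between this function and $f$ is $\chi$ times a sum of three terms, coming from $\pi$, the Taylor remainder and the noise. For complex $\theta$, they are bounded respectively by

$$C\delta_1(1+\|\theta\|)^{k-1},\qquad C2^{-N}e^{CB\|\theta\|},\qquad C_N\zeta(1+\|\theta\|)^N .$$

On the tube in (3), $|\chi(\theta)|\le Ce^{-\gamma\|\theta\|^2}$, which dominates all three growth rates. Choosing $\varphi$, then $N$, then $\zeta$, we make the $\Lambda$-norm of the difference at most $\delta^2$. Thus $f\in\mathcal F_d$.

Finally, $|f-F\circ U^\top|=O(\delta)$ on the ball of radius $r_0$. For small $\delta$, (V1) and (V2) give the claim about $V$. ∎

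Next we turn equality of scores into a statement about coefficients. Let $h=\lfloor k/2\rfloor$. The Gram matrix of $(u_\rho)_{|\rho|\le h}$ consists of scores with at most $2h-1\le k-1$ edges, so it is the same for $P_0$ and $P_1$. Composing $P_1$ with an orthogonal map does not change the law of (6). We may therefore assume that these vectors coincide for the two polynomials.

Let $E_i=\operatorname{span}\{u_\rho:|\rho|\le i\}$ for $0\le i\le h$, and let $E_{h+1}=\mathbb R^L$. Choose an orthonormal basis $(e_a)$ in which each $e_a$ lies in $E_i\cap E_{i-1}^\perp$ for some $i$. Call this $i$ the *level* $\ell_a$. For a tuple $\mathbf a=(a_1,\dots,a_j)$, put

$$A^z_{\mathbf a}=\frac{D^jP_z(0)[e_{a_1},\dots,e_{a_j}]}{\zeta\,j!},\qquad\Delta=A^1-A^0 .$$

**Lemma 6.** *(i) If $A^z_{\mathbf a}\ne0$, then $\ell_{a_i}\le1+\sum_{l\ne i}\ell_{a_l}$ for every $i$. (ii) If $\Delta_{\mathbf a}\ne0$, then $\sum_l\ell_{a_l}\ge k$.*

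*Proof.* (i) By symmetry take $i=1$. Suppose $r=1+\sum_{l\ge2}\ell_{a_l}<\ell_{a_1}$, so that $r\le h$. Expand each $e_{a_l}$, $l\ge2$, in the vectors $u_\rho$ with $|\rho|\le\ell_{a_l}$. This shows that $D^jP_z(0)[\cdot,e_{a_2},\dots,e_{a_j}]$ lies in $E_r$, which is orthogonal to $e_{a_1}$.

(ii) Suppose the total level is at most $k-1$. By (i), a nonzero coefficient with an index of level $h+1$ has total level at least $2h+1\ge k$. So we may assume all levels are at most $h$. The same expansion then writes $A^z_{\mathbf a}$ as a combination of scores with at most $k-1$ edges, with coefficients independent of $z$. Hence $\Delta_{\mathbf a}=0$. ∎

Let $s=\lfloor c_0d^{1-1/k}\rfloor$ for a constant $c_0\in(0,1)$, and let $p=s/d$. Define $w_*$ by $p^{w_*}=\sqrt{p/d}$. As $d\to\infty$, $w_*$ tends to $(k+1)/2$ from below, so $h+\frac14\le w_*\le h+1$ for large $d$. Give index $a$ the *weight* $w_a=\min(\ell_a,w_*)$, and write $w_{ab}=(w_a+w_b)/2$. Every weight is either $1$ or at least $5/4$.

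Call a tuple *balanced* if each of its weights is at most one plus the sum of the others. Only the top level was lowered, and it still has the largest weight. So Lemma 6 gives

$$A^z_{\mathbf a}\neq0\ \Rightarrow\ \mathbf a\text{ is balanced},\qquad\Delta_{\mathbf a}\ne0\ \Rightarrow\ \sum_lw_{a_l}\ge\min(k,\,h+w_*). \tag{7}$$

From now on, $X\in\mathbb R^{s\times L}$ denotes only the first $s$ rows, and $x_a$ denotes its columns in the chosen basis. For a coefficient array $A$, define

$$S_A(X)=\sqrt d\,\Big(\sum_{\mathbf a\in[L]^j}A_{\mathbf a}\,x_{a_1}\otimes\cdots\otimes x_{a_j}\Big)_{j=1}^N .$$

Since $P_0(0)=P_1(0)$, the restriction $f_z|_{\mathbb R^s}$ is a fixed function of $S_{A^z}(X)+Z$, where $Z$ is standard Gaussian. Moreover,

$$\langle S_A(X),S_A(X')\rangle=d\,\Xi_A(X^\top X'),\qquad\Xi_A(R)=\sum_{j=1}^N\sum_{\mathbf a,\mathbf b\in[L]^j}A_{\mathbf a}A_{\mathbf b}\prod_{l=1}^jR_{a_lb_l}. \tag{8}$$

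Both hypotheses may contain a strong signal, so we cannot compare them through pure noise. Skeja et al. (2026) study problems of this kind for low-degree tests, but we need a bound for all tests. We control overlaps between posterior samples, a spin glass technique used for detection by El Alaoui et al. (2020). The new ingredient is a bound graded by the weights.

For a random variable $W$, write $W\prec x$ if $\|W\|_{L^q}\le C_qx$ for every finite $q$, with $C_q$ independent of $s,d,c_0$. By Hölder's inequality, such bounds multiply.

**Lemma 7.** *Let $Y=S(X)+Z$, where $S$ concatenates a bounded number of maps $S_A$ whose coefficients are bounded and supported on balanced tuples. Let $X'$ be a fresh sample from the posterior of $X$ given $Y$, and let $R=X^\top X'$. Then $R_{ab}\prec p^{w_{ab}}$ for all $a,b$.*

*Proof.* Let $X''$ be a second posterior sample. Then $X,X',X''$ are exchangeable, and each has the Gaussian prior as its marginal law. In particular, $R_{ab}$ and $R_{ba}$ have the same law, and

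$$\|x'_b\|^2\prec p,\qquad\langle x_b',x_c'\rangle\prec\sqrt s/d=p^{w_*}\quad(b\ne c). \tag{9}$$

Let $\Xi$ be the sum of the polynomials (8) for the maps in $S$, and let $\Xi_{ac}=\partial\Xi/\partial R_{ac}$. Given $X$ and $Z$, the density of $X'$ relative to the prior is proportional to

$$\exp\big(d\,\Xi(X^\top X')+\langle Z,S(X')\rangle-\tfrac12\|S(X')\|^2\big).$$

The gradient of the exponent in $x_a$ is $d\sum_c\Xi_{ac}(X^\top X')x'_c$. For an integer $q\ge1$, write $R_{ab}^{2q}=\langle x_a,x_b'\rangle R_{ab}^{2q-1}$. Gaussian integration by parts in $x_a$ gives

$$\mathbb ER_{ab}^{2q}=\frac{2q-1}d\,\mathbb E\big[\|x_b'\|^2R_{ab}^{2q-2}\big]+\mathbb E\big[R_{ab}^{2q-1}W\big],$$

$$W=\sum_c\Big(\langle x_b',x_c'\rangle\,\Xi_{ac}(X^\top X')-\langle x_b',x_c''\rangle\,\Xi_{ac}(X^\top X'')\Big).$$

The subtracted terms come from differentiating the normalizing constant. All terms are integrable, being polynomials in variables with Gaussian marginals. Hölder's inequality now gives a quadratic inequality for $\|R_{ab}\|_{L^{2q}}$, whose solution is

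$$\|R_{ab}\|_{L^{2q}}\le C_qp^{w_*}+\|W\|_{L^{2q}}. \tag{10}$$

We prove $R_{ab}\prec p^{\min(r,w_{ab})}$ for all $a,b$, successively for $r=1,\frac98,\frac{10}8,\dots$. The case $r=1$ follows from Cauchy–Schwarz and (9).

Assume the bound for $r$. By symmetry take $w_a\ge w_b$. We may assume $w_a\ge5/4$, since otherwise $w_{ab}=1$. By balance, each monomial $\prod R_{a_lb_l}$ of $\Xi_{ac}$ has $\sum w_{a_lb_l}\ge w_{ac}-1$. Therefore

$$\Xi_{ac}\prec p^{\min(r,\,w_{ac}-1)}$$

at either of its two arguments in $W$. There are two kinds of terms in $W$.

- The term $\|x_b'\|^2\,\Xi_{ab}$ is $\prec p^{\min(r+1,\,w_{ab})}$.
- In every other term, the inner product is $\prec p^{\min(r,w_{bc})}$, by (9) or by exchangeability and the hypothesis. The term then has exponent $\min(r,w_{bc})+\min(r,w_{ac}-1)$, and both summands are at least $1/8$. If either equals $r$, their sum is at least $r+1/8$. Otherwise it equals $w_{ab}+w_c-1\ge w_{ab}$.

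Since $w_*\ge w_{ab}$, (10) gives the bound for $r+1/8$. After $O(k)$ steps, $r\ge w_*$. ∎

**Lemma 8.** *For large $d$, $\operatorname{KL}(S_{A^1}(X)+Z\,\|\,S_{A^0}(X)+Z)\le Cc_0^{k/2}$, with $C$ independent of $c_0$.*

*Proof.* With independent standard Gaussians $Z',Z''$, let

$$Y'=\sqrt2\,S_{A^0}(X)+Z',\qquad Y''_t=\sqrt t\,S_\Delta(X)+Z''.$$

Then $(Y'+Y''_{2z})/\sqrt2$ has the law of $S_{A^z}(X)+Z$. By data processing, it suffices to bound the divergence of $(Y',Y''_2)$ from $(Y',Y''_0)$.

For a square-integrable vector $S$ and $Y_t=\sqrt tS+Z$, we have $\operatorname{KL}(Y_t\|Z)=\frac t2\mathbb E\|S\|^2-I(S;Y_t)$. The identity of Guo et al. (2005) states that $\frac d{dt}I(S;Y_t)=\frac12\mathbb E\|S-\mathbb E[S|Y_t]\|^2$. Applying both facts conditionally on $Y'$, the divergence equals

$$\frac12\int_0^2\mathbb E\big\|\mathbb E[S_\Delta(X)\mid Y',Y_t'']\big\|^2dt=\frac d2\int_0^2\mathbb E\,\Xi_\Delta(X^\top X'_t)\,dt,$$

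where $X_t'$ is a posterior sample given $(Y',Y_t'')$. By (7), Lemma 7 applies to this observation, uniformly in $t$. Combining it with (7) and (8), the last expression is at most

$$Cd\,p^{\min(k,\,h+w_*)}=C\max\big(dp^k,\sqrt{dp^{2h+1}}\big)\le Cc_0^{k/2},$$

because $2h+1\ge k$ and $dp^k\le c_0^k$. ∎

### A.3 Smoothness Guarantees

In this subsection, $V$ is (GA) or (OPT). The next proof uses the classical majorant method (compare Komatsu, 1979).

**Lemma 9.** *Each $f\in\mathcal F$ has a smooth curve $\phi_f:[0,1]\to\mathbb R$ with $\phi_f(1)=V(f)$ and $|\phi_f^{(j)}|\le C^{j+1}j!\,\mu_{j+1}$ for all $j\geq0$. Each $\phi_f^{(j)}(0)$ is a linear function of $\mathbf t_j(f)$. The linear functions and $C$ depend only on $\Lambda$ and $V$.*

*Proof.* For (GA), let $\Theta=(\theta_0,\dots,\theta_T)$, $G(\Theta)_i=\sum_{l<i}\eta_{il}\nabla f(\theta_l)$ and $J(\Theta)=f(\theta_T)$. For (OPT), let $\Theta=\theta$, $G=\nabla f/\lambda$ and $J=f-\frac\lambda2\|\cdot\|^2$.

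For $t\in[0,1]$, the equation $\Theta=tG(\Theta)$ is triangular in the first case and a contraction in the second. It has a unique, bounded, smooth solution $\Theta(t)$, and $\|(I-tDG)^{-1}\|\le C$. Put $\phi_f(t)=J(\Theta(t))$, so that $\phi_f(1)=V(f)$.

Let $\nu_j=\mu_{j+2}/(\mu_2\omega^j)$. This sequence is nondecreasing and log-convex with $\nu_0=1$, so $\nu_i\nu_j\le\nu_{i+j}$. For some constant $B$, along the path,

$$\|D^rG\|/r!\le B^r\nu_{r-1},\qquad \|D^rJ\|/r!\le B^r\nu_{r-1}\qquad(r\ge1).$$

Fix $t$ and let $y_j=\Theta^{(j)}(t)/j!$. For $H\in\{G,J\}$, the Taylor coefficients of $H\circ\Theta$ at $t$ are $[H]_0=H$ and

$$[H]_j=\sum_{r\ge1}\ \sum_{\substack{j_1+\dots+j_r=j\\ j_i\ge1}}\frac{D^rH}{r!}[y_{j_1},\dots,y_{j_r}].$$

The equation gives $y_j=[G]_{j-1}+t[G]_j$ for $j\ge1$. Move the term $tDG\,y_j$ to the left, and use $\nu_{r-1}\prod_i\nu_{j_i-1}\le\nu_{j_1+\dots+j_r-1}$. By induction, $\|y_j\|\le z_j\nu_{j-1}$, where $z(x)=\sum_{j\ge1}z_jx^j$ solves

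$$z=C\,\frac{x+B^2z^2}{1-Bz}.$$

The analytic implicit function theorem shows that $z$ converges near zero. Likewise, $|[J]_j|$ is at most $\nu_{j-1}$ times the $j$-th coefficient of $Bz/(1-Bz)$. Hence $|[J]_j|\le C^j\nu_{j-1}$, which gives the derivative bound.

At $t=0$, we have $\Theta=0$ and $y_j=[G]_{j-1}$. By induction, every block of $y_j$ is a fixed combination of the $u_\rho$ with $|\rho|=j$. So $[J]_j$ is a fixed combination of scores with at most $j$ edges. ∎

For the remaining lower bounds, let $F_\circ(x)=a\sin x$ with $a>0$ small. By (3), $\|F_\circ\|_\Lambda\le1/2$. Let $\mathcal X\subset(-1,1)$ be the finite set of its (GA) iterates, or the set containing its (OPT) maximizer. Let $x_*\in\mathcal X$ be the final point. Then $x_*\ne0$: for (GA) because $x_*=a\sum_l\eta_{Tl}+o(a)$, and for (OPT) because $F_\circ'(0)\ne0$.

Suppose we add a perturbation that keeps the function in $\mathcal F$ and has zero gradient on $\mathcal X$. Then the iterates or the maximizer do not move. So $V$ changes by exactly the value of the perturbation at $x_*$.

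**Lemma 10.** *For every profile, $\epsilon_k\ge c^{k+1}$ for some $c>0$ independent of $k$.*

*Proof.* By Hermite interpolation, choose a trigonometric polynomial $\psi$ with $\psi(0)=0$, $\psi(x_*)=1$ and $\psi'=0$ on $\mathcal X$. By (3), there is $c>0$ such that $F_\circ+(c\psi)^{k+1}\in\mathcal F_1$ for all $k$. This function has the same derivatives at zero as $F_\circ$ through order $k$, and its trained value is larger by $c^{k+1}$. ∎

**Lemma 11.** *If the profile is not quasi-analytic, then $Q_\epsilon(K,d)=\Omega(Kd)$ for all sufficiently small $\epsilon$.*

*Proof.* We use Theorem 1.3.5 of Hörmander (1990). For a positive summable sequence $a_0\ge a_1\ge\cdots$, it gives a smooth function of integral one, supported in $[0,\sum a_i]$, whose $j$-th derivative is bounded by $2^j/(a_0\cdots a_j)$.

Fix $0<r\le|x_*|/3$ smaller than the distance from $x_*$ to the rest of $\mathcal X$, and let $\beta=\min(1,\omega)/4$. Take $a_0=\delta$ and $a_j=\min\{\delta,\,2\Lambda_{j-1}/(\beta\Lambda_j)\}$. For small $\delta$, their sum is at most $r^2$, and only finitely many of them equal $\delta$. Translating and normalizing gives $\psi$, supported in $[-r^2,r^2]$, with $\psi(0)=1$ and $|\psi^{(j)}|\le C\beta^j\Lambda_j$.

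For a unit vector $u$, let $b_u(\theta)=\psi(\|\theta-x_*u\|^2)$. Along a unit-speed line from a point in its support, $b_u$ equals $\psi(q_0+q_1t+t^2)$ with $|q_1|\le1$. Its $j$-th Taylor coefficient is therefore at most

$$C\sum_{j/2\le i\le j}(2\beta)^i\mu_i\le C\mu_j\sum_i2^{-i}.$$

So $\|cb_u\|_\Lambda\le1/2$ for some $c>0$ independent of $d$.

Draw $u$ uniformly, and set $f_0(\theta)=F_\circ(\langle u,\theta\rangle)$ and $f_1=f_0+cb_u$. Both lie in $\mathcal F_d$. The gradient of $b_u$ vanishes on $\mathcal Xu$, so $V(f_1)=V(f_0)+c$.

The support of $b_u$ lies in $\{\theta\neq0:|\langle u,\theta\rangle|\ge\|\theta\|/2\}$. Hence $f_0$ and $f_1$ agree on $\mathbb R^s$ unless the projection of $u$ onto $\mathbb R^s$ has norm at least $1/2$. By Markov's inequality, this has probability at most $4s/d$. For $\epsilon<c$, apply Lemmas 3 and 4 with $s=\lfloor d/48\rfloor$. ∎

### A.4 Putting things together

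**Proof of Theorem 1.** For the upper bound, take $\delta=(\epsilon-\epsilon_k)/6$ and $\Psi$ from Lemma 2. Take $n=\lceil C'd^{1-1/k}\rceil$ and $\sigma=d^{-C'}$ for a large constant $C'$. Since $\Psi$ is bounded and Lipschitz, Lemma 1 gives $\mathbb E|\Psi(\hat{\mathbf t}_k)-\Psi(\mathbf t_k(f))|\le\delta$ for large $d$.

Each run of Algorithm 1 thus produces a bounded reward whose mean is within $(\epsilon_k+5\delta)/2$ of $V$. Median elimination finds a $\delta$-best mean among $K$ bounded arms, with probability $2/3$, using $O(K/\delta^2)$ samples (Even-Dar et al., 2006). The trained value of its choice is within $\epsilon_k+6\delta=\epsilon$ of the best, and the cost is $O(Kn)$.

For the lower bound, the definition of $\epsilon_{k-1}$ and (V1) give $F_0,F_1\in\mathcal F_L$ with equal $\mathbf t_{k-1}$ and $V(F_1)-V(F_0)>\epsilon+2\delta_0$ for some $\delta_0>0$. If $k=1$, embed them in $\mathbb R^d$ and apply Lemma 4 with $s=0$.

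If $k\ge2$, use the functions (6). For small $c_0$, Lemma 8 and Pinsker's inequality show that their restrictions to $\mathbb R^s$ are within total variation $1/24$. By Lemma 3, after fixing its coins, no $s$-query test has larger advantage. Condition each law on its good event from Lemma 5, which changes the advantage by $o(1)$. Lemma 4 now gives $Q_\epsilon(K,d)\ge c_0Kd^{1-1/k}/12$. ∎

**Proof of Theorem 2.** (1) Suppose $\epsilon_k>\delta>0$ for all $k$. Choose $f_k,f_k'$ with equal $\mathbf t_k$ and value gap above $\delta$. By Lemma 9 and Arzelà–Ascoli, a subsequence of $\phi_{f_k}-\phi_{f'_k}$ converges smoothly to some $\psi$. All derivatives of $\psi$ vanish at zero, $|\psi^{(j)}|\le2C^{j+1}\Lambda_{j+1}$, and $|\psi(1)|\ge\delta$.

This contradicts the Denjoy–Carleman theorem (Hörmander, 1990, Section 1.3), applied with $M_j=\Lambda_{j+1}$. That theorem concerns a log-convex $M$ with $\sum M_j/M_{j+1}=\infty$. It states that a function on an interval with $|\psi^{(j)}|\le C^{j+1}M_j$ is identically zero if it vanishes to infinite order at one point.

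(2) The lower bound is Lemma 10. By Lemma 9, all curves $\phi_f$ extend holomorphically, with a common bound, to the points within a fixed distance of $[0,1]$. Map the unit disc conformally onto this region by $\kappa$, with $\kappa(0)=0$ and $\kappa(\varrho)=1$ for some $\varrho\in(0,1)$. The degree-$k$ Taylor polynomial of $\phi_f\circ\kappa$, evaluated at $\varrho$, is within $C\varrho^k$ of $V(f)$. It is also a fixed linear function of $\mathbf t_k(f)$. Hence $\epsilon_k\le2C\varrho^k$.

(3) The lower bound is Lemma 11. For the upper bound, train every architecture using coordinatewise finite differences. A constant number of gradient steps suffices for both (GA) and (OPT). ∎

**Proof of Corollary 3.** For the upper bound, select an architecture at an accuracy in $(\epsilon_k,\epsilon)$, then train it with $O(d)$ evaluations. An $\epsilon$-optimal pair contains an $\epsilon$-optimal architecture, so Theorem 1 gives the lower bound $\Omega(Kd^{1-1/k})$.

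For the bound $\Omega(d)$, give every architecture the objective $F_\circ(\langle u,\theta\rangle)$, with one uniform unit vector $u$. Count the output as the last of $s$ queries. By Lemma 3, its penalized reward is at most $a^2\xi/(2\lambda)$, where $\xi$ is the squared norm of the first $s$ coordinates of a uniform unit vector. Since $\mathbb E\xi=s/d$ and $V(F_\circ)>0$, success for $\epsilon<V(F_\circ)$ requires $s=\Omega(d)$. ∎

**Proof of Corollary 4.** Let $f$ be minus the loss, with $\theta$ the displacement from the initial weights. On any real ball in $\theta$, the layer operator norms and activation norms are bounded independently of the widths.

Now perturb $\theta$ by a small complex vector of norm $r$. Layer by layer, each preactivation vector moves by $O(r)$ in Euclidean norm, and hence in every coordinate. For a small constant $r$, all coordinates stay in a strip where tanh is holomorphic and Lipschitz. Cauchy's estimate then gives analytic derivative bounds on each real ball, independent of $d$.

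By induction over the fixed number of steps, the paths $\Theta(t)$ stay in one such ball. Lemma 9 uses derivative bounds only along these paths, and Lemma 1 with small $\sigma$ uses them only near zero. Apply the linear predictor from Theorem 2(2) to $\hat{\mathbf t}_k$, choosing $k$ so that $C\varrho^k\le\epsilon/2$. ∎
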